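\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact backward replay of piecewise linear orbits by ReLU networks:\\
multiscale memory and arithmetic obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual memory controller of Bolorkhuu and Gantumur lets a ReLU network of fixed width and
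depth \(O(n)\) list \(n\) steps of an orbit of \(x\mapsto Mx\bmod1\) exactly, in reverse order.
We ask which continuous piecewise linear dynamics can be reversed at this cost.

We prove that all finite-to-one maps can, in every dimension, and so can all maps of an interval.
The construction rests on the fact that finitely many affine functions on \(\R^d\) take values on
at most \(d+1\) widely separated scales at any one point.  One memory register per scale and
inverse branch then suffices, even at folds.

For planar maps that collapse a direction, the answer is negative.  We give a rational map of a
rectangle that has no memory controller of any finite dimension.  Reversing it at width \(W\), with
rational weights of polynomial bit length, takes depth at least \(n^{1+1/W}\).  For a
stage-dependent system built from the Takagi recursion, we allow arbitrary real weights and show
that the optimal depth has exponent \(1+\frac1{2W}+O(W^{-2})\).  Both lower bounds follow from the
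fact that a fast reversal must contain a short subnetwork that divides by many different numbers.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Background and motivation}

Daubechies et al.\ \cite{refinable} showed that the iterates of a scalar binary refinement operator
on continuous piecewise linear (CPwL) data are ReLU networks of fixed width and linear depth.  With
a forcing term, the natural evaluation is a Horner recursion, which consumes the residual orbit
from its last point to its first.  Recomputing each point from the input costs quadratic depth.
Bolorkhuu and Gantumur \cite{memory} removed this loss by lifting the circle map \(x\mapsto Mx\) to
an injective CPwL skew-product, the \emph{residual memory controller}, whose inverse retraces the
orbit.

The same device was later applied to the full tent map, viewed as a quotient of circle doubling
\cite{binary}, and to expansive endomorphisms of tori \cite{atlas}.  Gantumur \cite{period} reduced
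the memory for torus coverings to two real coordinates, and showed that one coordinate does not
suffice for an injective product lift.  All these constructions pass through a covering map, where
distinct preimages of a point stay a fixed distance apart.

Reversal makes sense for any dynamics.  Given CPwL maps \(f_1,\ldots,f_n\) of bounded complexity,
write
\begin{equation}\label{eq:orbit}
x_0=x,\qquad x_j=f_j(x_{j-1}),\qquad 1\le j\le n.
\end{equation}
The question of this paper is the following.
\begin{quote}
\emph{For which maps can a ReLU network of fixed width and depth \(O(n)\) produce
\(x_n,x_{n-1},\ldots,x_0\) exactly, in this order?}
\end{quote}
A CPwL map can lose information in two ways that a covering cannot.  It can \emph{fold}, so that
two preimages come arbitrarily close, and it can \emph{collapse} a segment to a point.

The general upper bound is checkpointing: with \(k\) stored states, any orbit can be reversed in
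\(O(n^{1+1/k})\) steps \cite{chandra,griewank}.  This order is optimal when states are indivisible
pebbles \cite{swamy}.  Such lower bounds do not apply to networks, since one neuron can hold an
entire itinerary, and the controller of \cite{memory} does beat them.  Reversible recurrent
networks likewise save the bits they discard, but do so in finite precision \cite{mackay}.

\subsection{Main results}

Our first result is that folding costs only a constant factor, and that in dimension one the same
is true of collapsing.

\begin{theorem}[Informal statement of the upper bound]\label{thm:intro-upper}
Suppose that the maps in \eqref{eq:orbit} are finite-to-one self-maps of a polyhedron of any fixed
dimension, or arbitrary CPwL self-maps of an interval.  Then their orbits can be replayed exactly
with fixed width and depth \(O(n)\).
\end{theorem}

This covers the residual maps of \cite{memory,binary,atlas,period}, as well as tent maps of every
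slope, with no condition on the orbits of the folds.  It gives linear-depth realizations of all
nonlinear Horner recursions over such maps.  Unlike the controllers in those papers, our memory
has a contraction rate that depends on the horizon.

The second result is that the theorem fails for general maps of the plane.

\begin{theorem}[Informal statement of the lower bounds]\label{thm:intro-lower}
There is an absolute constant \(W_0\) such that the following hold for each fixed width \(W>W_0\)
and all large \(n\).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A certain CPwL self-map of a rectangle, with rational coefficients, has no memory controller
of any dimension.  With rational weights of polynomial bit length, the least depth needed to replay
\(n\) of its iterates lies between \(n^{1+1/W}\) and \(O(n^{1+2/(W-W_0)})\).
\item For a certain family of stage-dependent planar maps, and with arbitrary real weights, the
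least depth lies between \(n^{1+1/(2W)-o(1)}\) and \(O(n^{1+1/(2(W-W_0))})\).
\end{enumerate}
\end{theorem}

The upper bounds here come from checkpointing, which in (ii) is therefore optimal up to a bounded
number of neurons.  The obstruction is arithmetic.  In both examples a single number determines the
whole orbit, so there is no shortage of storage.  However, undoing a collapse requires division by
a slope that depends on the itinerary, while the slopes of a network are polynomials in its
weights.

As a by-product, we obtain a monotone function of Takagi type that is realized with \(O(\ell)\)
weights, while its inverse needs \(\Omega(\ell^2/\log\ell)\) weights at any depth.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines replay and recalls checkpointing.  Section~\ref{sec:upper} builds
the multiscale memory and proves Theorem~\ref{thm:intro-upper}.  Section~\ref{sec:division}
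extracts division from a fast replay.  Sections~\ref{sec:fixed} and~\ref{sec:takagi} apply this to
the two examples of Theorem~\ref{thm:intro-lower}.  Section~\ref{sec:conclusions} discusses what
remains open.

\section{Preliminaries and notation}\label{sec:prelim}

Logarithms are to base two, and \(t_+:=\max\{t,0\}\).  CPwL maps have finitely many affine pieces.
A \emph{polyhedron} is a finite union of closed convex polyhedra.

\subsection{Networks, replay, and controllers}

A network of width \(W\) and depth \(T\ge1\) has layers
\[
h_0(x)=x,\qquad h_\nu(x)=\bigl(A_\nu h_{\nu-1}(x)+\beta_\nu\bigr)_+\in\R^W,\qquad 1\le\nu\le T.
\]
Every CPwL map is an affine function of the last layer of some network \cite{arora}.  We say that
the map has \emph{complexity at most \(\kappa\)} if \(\kappa\) hidden neurons suffice.  Maxima,
minima, and norms \(\|\cdot\|_\infty\) in fixed dimension have bounded complexity.  A real number
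is carried through a layer by two neurons, or by one if it is bounded below.

\begin{definition}[Replay]
A network \emph{replays} \(f_1,\ldots,f_n\) on \(K\subset\R^d\) if there are layers
\(\nu_0\le\nu_1\le\cdots\le\nu_n\) and affine readouts \(L_0,\ldots,L_n\) such that
\[
L_i\bigl(h_{\nu_i}(x)\bigr)=x_{n-i},\qquad x\in K,\quad 0\le i\le n.
\]
Its \emph{weights} are the entries of the matrices \(A_\nu\) and of the linear parts of the
readouts.  Its \emph{weight ring} is the subring of \(\R\) that they generate together with \(1\).
Biases are unrestricted in all our lower bounds.
\end{definition}

\begin{definition}[Memory controller]
A \emph{memory controller} for \(f:K\to K\) consists of CPwL maps \(\iota:\R^d\to\R^m\),
\(\mathcal Q,\mathcal P:\R^m\to\R^m\), and \(\pi:\R^m\to\R^d\) such that the states
\(Z_j:=\mathcal Q^j(\iota(x))\) satisfy
\[
\pi(Z_j)=f^j(x),\qquad \mathcal P(Z_{j+1})=Z_j,\qquad x\in K,\quad j\ge0.
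\]
\end{definition}

This includes the construction of \cite{memory}, but we require neither a product structure nor
bounded states.  A controller yields replay networks of fixed width and depth \(O(n)\), whose
weights lie in one finite set.

\subsection{Checkpointing}

We recall the classical schedule \cite{chandra,griewank} in the form needed here.

\begin{proposition}[Checkpointing]\label{prop:checkpoint}
Fix \(k\ge1\).  The states \(x_n,\ldots,x_0\) can be produced in order using \(k+1\) storage slots,
one working state, and \(O_k(n^{1+1/k})\) evaluations of the maps \(f_j\), on a schedule that does
not depend on \(x\).  Hence maps of complexity at most \(\kappa\) can be replayed on a compact set
with width \(dk+O_{d,\kappa}(1)\) and depth \(O_{d,\kappa,k}(n^{1+1/k})\).
\end{proposition}

\begin{proof}
Let \(m:=\lceil(n+1)^{1/k}\rceil\).  We claim that a run of at most \(m^r\) states, whose first
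state is stored, can be reversed with \(r\) more slots and \(rm^{r+1}\) evaluations.  This is clear
for \(r=0\).  For \(r\ge1\), cut the run into at most \(m\) runs of at most \(m^{r-1}\) states.
Taking these from last to first, compute and store the first state of each, and apply induction.
The cost is at most \(m\cdot m^r+m(r-1)m^r\).  Now take \(r=k\).  On a compact set, each stored
coordinate is bounded and occupies one neuron.
\end{proof}

\section{Replay in linear depth}\label{sec:upper}

We first treat an abstract situation.  Let \(K\subset\R^d\) be any set, and let the maps \(f_j\)
have complexity at most \(\kappa\).  Suppose that there are affine maps \(G_{j,i}:\R^d\to\R^d\)
with
\begin{equation}\label{eq:candidates}
x_{j-1}\in\{G_{j,1}(x_j),\ldots,G_{j,m}(x_j)\},\qquad x\in K,\quad 1\le j\le n.
\end{equation}
The \emph{errors} of these candidate predecessors are
\begin{equation}\label{eq:errors}
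e_{j,i}:=\bigl\|x_{j-1}-G_{j,i}(f_j(x_{j-1}))\bigr\|_\infty .
\end{equation}
Each is a function of bounded complexity of \(x_{j-1}\), and a CPwL function of \(x\).  To go
backward we must remember which errors vanish.  Near a fold, a nonzero error can be arbitrarily
small, so a memory of fixed amplitude would let older entries hide it.  We therefore keep memories
at several amplitudes, which depend on \(x\).

\subsection{The scales of an orbit}

\begin{lemma}[Few separated scales]\label{lem:gap}
Let \(\mathcal L\) be a finite family of affine functions on \(\R^d\).  There is
\(\delta\in(0,1)\) such that no \(x\in\R^d\) and \(l_0,\ldots,l_{d+1}\in\mathcal L\) satisfy
\[
0<l_{k+1}(x)\le\delta\,l_k(x),\qquad k=0,\ldots,d.
\]
\end{lemma}

\begin{proof}
Any \(d+2\) affine functions are linearly dependent.  For each tuple, fix a relation
\(\sum_kc_kl_k=0\) whose first nonzero coefficient is \(c_{k_0}=1\).  Choose \(\delta\) so that
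\(\delta\sum_k|c_k|<1\) for all of the finitely many tuples.  The displayed inequalities would give
\(l_{k_0}(x)\le\delta\,l_{k_0}(x)\sum_{k>k_0}|c_k|<l_{k_0}(x)\).
\end{proof}

Fix such a \(\delta\) for the family of all affine pieces of the functions \(x\mapsto e_{j,i}\).
Define the \emph{scales}
\begin{equation}\label{eq:scales}
\rho_0:=\max_{j,i}e_{j,i},\qquad
\rho_{k+1}:=\max_{j,i}\,\min\bigl\{e_{j,i},\,(\delta\rho_k-e_{j,i})_+\bigr\}.
\end{equation}

\begin{lemma}[Every nonzero error has a scale]\label{lem:scales}
If \(e:=e_{j,i}>0\) at a point \(x\), then \(\delta\rho_k/2<e\le\rho_k\) at \(x\) for some
\(k\in\{0,\ldots,d\}\).
\end{lemma}

\begin{proof}
We have \(e\le\rho_0\), and by \eqref{eq:scales} the inequality \(e\le\delta\rho_k/2\) implies
\(e\le\rho_{k+1}\).  If the assertion fails, induction thus gives \(\rho_k\ge e>0\) for
\(k=0,\ldots,d+1\).  Let \(\tau_k\) be an error at which the maximum defining \(\rho_k\) is
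attained.  Then \(\tau_k\ge\rho_k>0\).  Since \(\rho_{k+1}>0\), we also have
\(\tau_{k+1}<\delta\rho_k\le\delta\tau_k\) for \(k=0,\ldots,d\).  This contradicts
Lemma~\ref{lem:gap}.
\end{proof}

\subsection{The multiscale memory}

For \(1\le i\le m\) and \(0\le k\le d\), define
\begin{equation}\label{eq:memory}
y_0^{i,k}:=0,\qquad
y_j^{i,k}:=\frac\delta8\,y_{j-1}^{i,k}+\min\{e_{j,i},\rho_k\}.
\end{equation}
This is the contracting update of \cite{memory}, fed with a clipped error in place of a position.
Induction gives \(0\le y_j^{i,k}\le2\rho_k\).  We read the memory through
\[
s_{j,i}:=2\sum_{k=0}^d\Bigl(y_j^{i,k}-\frac\delta4\rho_k\Bigr)_+ .
\]

\begin{lemma}[Exact recovery of the predecessor]\label{lem:decode}
For \(x\in K\) and \(1\le j\le n\), we have
\begin{equation}\label{eq:decode}
x_{j-1}=\min_{1\le i\le m}\bigl(G_{j,i}(x_j)+s_{j,i}\mathbf1\bigr),
\end{equation}
where \(\mathbf1=(1,\ldots,1)\) and the minimum is taken in each coordinate.
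\end{lemma}

\begin{proof}
If \(e_{j,i}=0\), then \(y_j^{i,k}\le\delta\rho_k/4\) for all \(k\), so \(s_{j,i}=0\).  If
\(e_{j,i}>0\), take \(k\) from Lemma~\ref{lem:scales}.  Then \(y_j^{i,k}\ge e_{j,i}\) and
\(\delta\rho_k/4<e_{j,i}/2\), so \(s_{j,i}\ge e_{j,i}\).  Hence every term in \eqref{eq:decode} is
at least \(x_{j-1}\) in every coordinate.  By \eqref{eq:candidates}, some term has zero error, and
that term equals \(x_{j-1}\).
\end{proof}

\begin{proposition}[Replay from candidate lists]\label{prop:lists}
Under \eqref{eq:candidates}, the maps \(f_1,\ldots,f_n\) are replayed on \(K\) by a network of
width \(C\) and depth \(Cn\), where \(C\) depends only on \(d,m,\kappa\).
\end{proposition}

\begin{proof}
Keep a copy of \(x\).  Compute \(\rho_0,\ldots,\rho_d\) in \(d+1\) forward passes along the orbit,
each of which maintains one running maximum.  In one more pass, run \eqref{eq:memory} to obtain
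\(x_n\) and \(y_n\).

Given \(x_j\), \(y_j\), and the scales, formula \eqref{eq:decode} gives \(x_{j-1}\).  Then
\eqref{eq:errors} gives the exact errors \(e_{j,i}\), and we recover
\[
y_{j-1}^{i,k}=\frac8\delta\bigl(y_j^{i,k}-\min\{e_{j,i},\rho_k\}\bigr).
\]
The state has bounded dimension, and each of the \((d+3)n\) steps has bounded complexity.
\end{proof}

\subsection{Finite-to-one maps and interval maps}

\begin{theorem}[Finite-to-one maps]\label{thm:finite}
Let \(K\subset\R^d\) be a polyhedron.  Let \(f_1,\ldots,f_n\) have complexity at most \(\kappa\),
and suppose that each restricts to a finite-to-one map \(K\to K\).  Then they are replayed on \(K\)
with width \(C\) and depth \(Cn\), where \(C\) depends only on \(K\) and \(\kappa\).

If all \(f_j\) equal one fixed map, and this map and \(K\) are defined over \(\Q\), then the
weights and biases may be taken rational, with \(O(n)\) bits each.
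\end{theorem}

\begin{proof}
The activation patterns of \(f_j\) cover \(K\) by a bounded number of convex sets on which \(f_j\)
is affine.  On each of them this affine map is injective on the affine hull, since otherwise it
would be constant on a segment through a relative interior point.  It thus has an affine left
inverse.  These left inverses satisfy \eqref{eq:candidates}, and Proposition~\ref{prop:lists}
applies.

In the rational case the left inverses can be chosen rational and independent of \(j\).  The
affine pieces of the errors then have coefficients of size \(2^{O(n)}\), with a common denominator
of size \(2^{O(n)}\).  By Cramer's rule, the relations in Lemma~\ref{lem:gap} can be chosen with
\(|c_k|\le2^{O(n)}\).  So we may take \(\delta=2^{-C'n}\) with a fixed integer \(C'\), and no other
parameter depends on \(n\).
\end{proof}

An interval map may be constant on some pieces, and then a point has a continuum of preimages.
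However, only the first visit of an orbit to such a piece destroys a continuous parameter.

\begin{theorem}[Interval maps]\label{thm:interval}
Any CPwL maps \(f_1,\ldots,f_n:[0,1]\to[0,1]\) with at most \(m\) affine pieces each are replayed
on \([0,1]\) with width \(C\) and depth \(Cn\), where \(C\) depends only on \(m\).
\end{theorem}

\begin{proof}
Let \(O_j\) be the union of the open pieces on which \(f_j\) is constant, and set
\(\phi_j(t):=\dist(t,[0,1]\setminus O_j)\).  For each \(i\) and each constant piece of \(f_i\),
follow its value under \(f_{i+1},f_{i+2},\ldots\) until the first \(j\in(i,n]\) for which the point
\(\xi\) about to be fed to \(f_j\) lies in \(O_j\).  If there is such a \(j\), put \(\phi_j(\xi)\)
into a set \(C_j\subset(0,\infty)\).  Then \(\sum_j|C_j|\le mn\).  Moreover, for every orbit,
\begin{equation}\label{eq:later-visits}
x_{i-1}\in O_i\ \text{for some }i<j
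\quad\Longrightarrow\quad
\phi_j(x_{j-1})\in C_j\cup\{0\},
\end{equation}
as one sees by considering the largest such \(i\).

We use states \((z,v,w)\in\R^3\), starting from \((x,0,0)\), and replace step \(j\) by the
following steps.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Apply \((z,v,w)\mapsto(f_j(z),\phi_j(z),w)\).
\item For each \(c\in C_j\) in turn, replace \(v\) by \(\min\{v,\Lambda|v-c|\}\).  Here
\(\Lambda>0\) is so large that \(\Lambda|c'-c|\ge c'\) for all distinct \(c,c'\in C_j\).
\item Apply \((z,v,w)\mapsto(z,0,w+v)\).
\end{enumerate}
There are at most \((m+2)n\) steps, all of bounded complexity, and \(v,w\ge0\) throughout.  It
remains to verify \eqref{eq:candidates}.

Before (a) we have \(v=0\).  The interval splits into at most \(2m\) pieces, on each of which
\(f_j\) or \(\phi_j\) is affine and nonconstant.  This gives at most \(2m\) affine candidates.

In a step of type (b), the old value of \(v\) is \(v'\) or \(c\pm v'/\Lambda\), where \(v'\) is the
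new value.  This gives three candidates.  Together, these steps send \(C_j\cup\{0\}\) to \(0\).

If \(w>0\) before (c), then \(x_{i-1}\in O_i\) for some \(i<j\), and \eqref{eq:later-visits} shows
that \(v=0\) after (b).  Hence the old pair \((v,w)\) is \((0,w')\) or \((w',0)\), where \(w'\) is
the new value of \(w\).  This gives two candidates.

Proposition~\ref{prop:lists} now replays the extended orbit, whose first coordinate runs through
the original one.
\end{proof}

\begin{corollary}[Nonlinear Horner recursions]\label{cor:horner}
Let the maps \(g_r\) satisfy the hypotheses of Theorem~\ref{thm:finite} or
Theorem~\ref{thm:interval}.  Let \(\gamma_0:\R^d\to\R^p\) and \(\Phi_r:\R^d\times\R^p\to\R^p\) have
uniformly bounded complexity, and define
\[
\gamma_{r+1}(x):=\Phi_r\bigl(x,\gamma_r(g_r(x))\bigr).
\]
Then \(\gamma_n\) has an exact realization on the domain of the \(g_r\), with fixed width and depth
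\(O(n)\).
\end{corollary}

\begin{proof}
Replay \(f_j:=g_{n-j}\).  When \(x_n\) appears, set \(U_n:=\gamma_0(x_n)\).  When \(x_j\) appears,
\(j<n\), set \(U_j:=\Phi_{n-1-j}(x_j,U_{j+1})\).  Then \(U_j=\gamma_{n-j}(x_j)\), and each update
adds bounded depth.
\end{proof}

\begin{remark}[Approximate replay]\label{rem:approx}
For any CPwL map \(f_j\), the map \(f_j+\eta\,\mathrm{id}\) is finite-to-one on \(\R^d\) for all
but finitely many \(\eta\).  Letting \(\eta\to0\) in Theorem~\ref{thm:finite}, we see that
\emph{every} sequence of bounded complexity can be replayed to any prescribed accuracy on a compact
set, with fixed width and depth \(O(n)\) independent of the accuracy.  The obstructions below
therefore concern exactness.
\end{remark}

\section{From fast replay to division}\label{sec:division}

From now on the maps are planar, and we only use inputs on the segment \(I:=[0,1]\times\{0\}\).
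We take \(W\ge2\) and pad the input with zeros, so that all \(A_\nu\) are \(W\times W\) matrices.

\begin{definition}[Block with full branches]
Let \(E\) be a finite set, and let \((\mu_\eps)_{\eps\in E}\) be nonzero real numbers.  A finite
sequence of planar maps is a \emph{block with slopes \((\mu_\eps)\)} if, for each \(\eps\in E\),
there are an interval \(I_\eps\subset[0,1]\) and an affine bijection
\(\varphi_\eps:I_\eps\to[0,1]\) of slope \(\mu_\eps\) such that the composition of the maps sends
\((t,0)\) to \((\varphi_\eps(t),0)\) for \(t\in I_\eps\).  Different letters may share a branch.
\end{definition}

Going back through a block divides the derivative of the state by \(\mu_\eps\).  A network might
avoid this division by using values that it saved earlier.  The next lemma shows that it can do so
on fewer than \(W\) time scales.  Counting what passes through a short time window is familiar from
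data structure lower bounds \cite{pd}; here the quantity counted is a rank.

\begin{lemma}[Fast replay contains division]\label{lem:division}
Suppose that a network of width \(W\) and depth \(T\) replays on \(I\) a sequence that begins with
\(N\) copies of a block with slopes \((\mu_\eps)_{\eps\in E}\).  Assume that
\(b:=\log|E|\ge2\log W\), and set
\begin{equation}\label{eq:q}
q:=2+\Bigl\lfloor\frac{4WT}{Nb}\Bigr\rfloor .
\end{equation}
If \(N\ge4q^{W-1}\), then there are a set \(E'\subset E\) with \(|E'|\ge|E|^{1/2}\), layers
\(\nu\le\nu'\le\nu+bq^W/W\), a row \(L\) of the linear part of a readout, and a vector
\(v\in\R^W\), such that
\begin{equation}\label{eq:division}
\frac1{\mu_\eps}=L\,D^\eps_{\nu'}A_{\nu'}\cdots D^\eps_{\nu+1}A_{\nu+1}\,v,\qquad\eps\in E',
\end{equation}
for suitable diagonal matrices \(D^\eps_k\) with entries in \(\{0,1\}\).  Moreover, there is a
product \(\Pi\) of at most \(N\) slopes such that the entries of \(\Pi v\) lie in the ring
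generated by the weights and the slopes.
\end{lemma}

\begin{proof}
Let \(u_i(t)\) be the first coordinate of the state after \(N-i\) blocks, for the input \((t,0)\).
Relabel so that \(u_i\) is read at layer \(\nu_i\), by a readout with linear part
\(L_i\in\R^{1\times W}\).  Then \(\nu_0\le\cdots\le\nu_N\).  Since the branches are onto, every
word \((\eps_1,\ldots,\eps_N)\in E^N\) has an open interval of inputs on which
\begin{equation}\label{eq:chain}
u_N'=1,\qquad u_{i-1}'=\mu_{\eps_i}u_i',\qquad 1\le i\le N.
\end{equation}

\emph{Choice of a time window.}
Set \(\tau:=2T/N\), so that \(W\tau\le(q-1)b/2\).  Choose \(s\in\{0,\ldots,N\}\) maximizing
\(\nu_s-\tau s\).  Comparison with \(s=0\) gives \(\tau s\le T\), that is, \(s\le N/2\).
Comparison with \(s+j\) gives
\begin{equation}\label{eq:window}
\nu_{s+j}-\nu_s\le\tau j,\qquad 0\le j\le N-s.
\end{equation}
Define \(j_0:=0\) and \(j_{r+1}:=qj_r+1\).  Then \(J:=j_W<2q^{W-1}\le N/2\).

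Fix the letters outside the positions \(s+1,\ldots,s+J\) arbitrarily, and let \(\omega\in E^J\)
denote the remaining letters.  In the interval of \eqref{eq:chain}, choose a point \(t_\omega\)
near which every preactivation is affine and is positive, negative, or identically zero.  Let
\(D_\nu(\omega)\) be the diagonal matrix marking the active neurons of layer \(\nu\) there.  For
\(0\le j\le J\), put
\[
\lambda_j(\omega):=L_{s+j}\,D_{\nu_{s+j}}(\omega)A_{\nu_{s+j}}\cdots
D_{\nu_s+1}(\omega)A_{\nu_s+1},
\qquad
w(\omega):=\frac{h_{\nu_s}'(t_\omega)}{u_s'(t_\omega)},
\]
where an empty product is the identity.  The chain rule and \eqref{eq:chain} give
\begin{equation}\label{eq:rows}
\lambda_j(\omega)\,w(\omega)=p_j(\omega):=\prod_{i=1}^j\frac1{\mu_{\omega_i}} .
\end{equation}
In particular \(\lambda_0\ne0\).  By \eqref{eq:window}, the tuple
\((\lambda_0,\ldots,\lambda_j)\) takes at most \(2^{W\tau j}\) values as \(\omega\) varies.

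\emph{Freezing the state.}
For \(0\le r\le W\), let \(V_r(\omega)\) be the span of
\(\lambda_0(\omega),\ldots,\lambda_{j_r}(\omega)\).  These are \(W+1\) nested nonzero subspaces of
a space of dimension \(W\).  Hence \(V_r(\omega)=V_{r+1}(\omega)\) for some \(r<W\).  By the
pigeonhole principle, there is a set \(\Omega\subset E^J\) of words that share this index \(r\),
the first \(j_r\) letters, and the rows \(\lambda_0,\ldots,\lambda_{j_r}\), with
\[
|\Omega|\ge|E|^{J-j_r}\,W^{-1}2^{-W\tau j_r}.
\]
Write \(m:=j_{r+1}-j_r=(q-1)j_r+1\).  Since \(\log W+W\tau j_r\le bm/2\), we obtain
\begin{equation}\label{eq:many-words}
|\Omega|\ge|E|^{m/2}\,|E|^{J-j_{r+1}}.
\end{equation}

Fix \(\omega^*\in\Omega\), and set \(w^*:=w(\omega^*)\).  For \(\omega\in\Omega\), identity
\eqref{eq:rows} shows that \(w(\omega)-w^*\) is annihilated by
\(\lambda_0,\ldots,\lambda_{j_r}\).  It is therefore annihilated by all of \(V_{r+1}(\omega)\).
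Thus we may use the same vector for all these words:
\begin{equation}\label{eq:frozen}
\lambda_j(\omega)\,w^*=p_j(\omega),\qquad\omega\in\Omega,\quad j\le j_{r+1}.
\end{equation}

\emph{Isolating one letter.}
There are an index \(j\in(j_r,j_{r+1}]\) and a prefix of length \(j-1\) that is followed, in words
of \(\Omega\), by at least \(|E|^{1/2}\) different letters.  Otherwise, counting the words of
\(\Omega\) letter by letter would contradict \eqref{eq:many-words}.  Let \(E'\) be the set of these
letters, and let \(p\) be the value of \(p_{j-1}\) on the prefix.  Then \eqref{eq:frozen} gives
\eqref{eq:division} with
\[
v:=w^*/p,\qquad L:=L_{s+j},\qquad\nu:=\nu_s,\qquad\nu':=\nu_{s+j}.
\]
By \eqref{eq:window}, we have \(\nu'-\nu\le\tau J\le bq^W/W\).

Finally, take \(\Pi:=u_s'(t_{\omega^*})\).  The entries of \(h_{\nu_s}'(t_{\omega^*})\) lie in the
weight ring, and \(1/p\) is a product of slopes.  This proves the last assertion.
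\end{proof}

We will use the lemma to show that \(q\) is large.  This bounds the depth, because \eqref{eq:q}
gives
\begin{equation}\label{eq:depth-from-q}
T\ge\frac{Nb}{4W}\,(q-2).
\end{equation}

\section{A planar map without a memory controller}\label{sec:fixed}

\subsection{The map and its branches}

Let \(K:=[0,4]\times[-1,1]\), and set \(c_i:=(i+1)/4\) for \(i\in\{-1,0,1\}\).  Define
\begin{equation}\label{eq:fixed-map}
f(y,u):=
\begin{cases}
\bigl(32(y-c_i),\ \tfrac12(u+iy)\bigr), & c_i\le y\le c_i+\tfrac18,\\[1mm]
\bigl((y+u-2)_+,\ 0\bigr), & 1\le y\le4.
\end{cases}
\end{equation}
Three rectangles of \(K\) remain, and \(f\) is already defined and affine on each of their
vertical sides.  Cut each along a diagonal and interpolate the vertex values.  The result is a CPwL
map \(f:K\to K\) with rational coefficients.  We extend it to \(\R^2\) by first clamping to \(K\).

\begin{lemma}[Slopes divisible by prescribed primes]\label{lem:prime-slopes}
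Let \(\ell\ge2\), and let \(E\) be the set of primes below \(2^\ell\).  Then \(\ell+1\) copies of
\(f\) form a block with slopes \(\mu_p=2^{-\ell}a_p\), \(p\in E\), where \(a_p\) is a multiple of
\(p\) and \(0<a_p<2\cdot64^\ell\).
\end{lemma}

\begin{proof}
Write \((y_k,u_k):=f^k(t,0)\), and fix \(i_1,\ldots,i_\ell\in\{-1,0,1\}\).  The inputs \(t\) for
which \(y_{k-1}\in[c_{i_k},c_{i_k}+\frac18]\) for \(1\le k\le\ell\) form an interval, which
\(y_\ell\) maps affinely onto \([0,4]\).  On this interval \(u_\ell\) is affine, and
\[
y_\ell'=32^\ell,\qquad
u_\ell'=\sum_{k=1}^\ell i_k\,32^{k-1}2^{-(\ell-k+1)}.
\]
Since \(|u_\ell|\le1\), the function \(y_\ell+u_\ell-2\) is at most \(0\) where \(y_\ell=1\), and
at least \(1\) where \(y_\ell=4\).  So \(f^{\ell+1}\) has a branch onto \(I\) of slope
\(2^{-\ell}a\), where
\begin{equation}\label{eq:digits}
a=64^\ell+\sum_{k=1}^\ell i_k64^{k-1}\in(0,2\cdot64^\ell).
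\end{equation}

Let \(p<2^\ell\).  Among the \(2^\ell\) integers with \(\ell\) base-\(64\) digits from \(\{0,1\}\),
two are congruent modulo \(p\).  Their positive difference has digits in \(\{-1,0,1\}\) and leading
digit \(1\).  Multiplying it by a power of \(64\) gives a multiple of \(p\) of the form
\eqref{eq:digits}.
\end{proof}

\subsection{The lower bound}

A subring of \(\R\) \emph{inverts} a prime \(p\) if it contains \(1/p\).  The following fact is
standard.

\begin{lemma}\label{lem:finite-primes}
A finitely generated subring \(\cR\subset\R\) inverts only finitely many primes.
\end{lemma}

\begin{proof}
The Nullstellensatz, applied to the \(\Q\)-algebra generated by \(\cR\), gives a ring homomorphism
\(\psi:\cR\to\overline\Q\).  Choose an integer \(M\ge1\) such that \(M\psi(r)\) is an algebraic
integer for each generator \(r\).  If \(1/p\in\cR\), then \(M^k/p\) is an algebraic integer for
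some \(k\), so \(p\) divides \(M\).
\end{proof}

\begin{theorem}[Replay of a fixed map]\label{thm:fixed}
For each \(W\ge2\) there are \(c_W,C_W>0\) with the following property.  Suppose that a network of
width \(W\), with real weights, replays \(n\ge2\) iterates of the map \eqref{eq:fixed-map} on
\(I\).  If its weight ring inverts at most \(P\) primes, where \(P\ge n\ge C_W\log P\), then its
depth satisfies
\[
T\ge c_W\,n\Bigl(\frac n{\log P}\Bigr)^{1/(W-1)}.
\]
\end{theorem}

\begin{proof}
Set \(\ell:=\lceil4\log(8PW)\rceil+1\) and \(N:=\lfloor n/(\ell+1)\rfloor\), and use the block of
Lemma~\ref{lem:prime-slopes}.  Chebyshev's estimate gives
\(|E|\ge2^{\ell-1}/\ell\ge2^{\ell/2}\).  Thus \(b\ge\ell/2\ge2\log W\) and \(|E|^{1/2}>8P\).
Taking \(C_W\) large makes \(N\) as large as we wish, and ensures that \(Nb\ge n/5\).

Suppose that \(N\ge4q^{W-1}\), and apply Lemma~\ref{lem:division}.  Let \(\cR\) be the weight ring.
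The entries of \(v\) lie in \(\cR[1/M]\), where \(M\) is twice a product of at most \(N\) of the
integers \(a_p\).  For \(p\in E'\), formula \eqref{eq:division} therefore gives
\[
\frac1p=\frac{a_p}p\cdot2^{-\ell}\cdot\frac1{\mu_p}\in\cR[1/M].
\]
Hence \(M^k\in p\cR\) for some \(k\).  If \(p\) does not divide \(M\), B\'ezout's identity shows
that \(\cR\) inverts \(p\).  The integer \(M\) has at most \(1+N(6\ell+1)\le1+6n\) prime factors.
It follows that \(|E'|\le P+1+6n\le8P\), which is a contradiction.

Consequently \(q>(N/4)^{1/(W-1)}\).  Since \(N\) is large and is comparable to \(n/\log P\), with
constants depending on \(W\), the result follows from \eqref{eq:depth-from-q}.
\end{proof}

\begin{corollary}[No controller]\label{cor:no-controller}
The map \eqref{eq:fixed-map} has no memory controller, whatever the dimension of the state and
whatever the real coefficients.
\end{corollary}

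\begin{proof}
A controller would give replay networks of fixed width and depth \(O(n)\), with weights in one
finitely generated ring.  By Lemma~\ref{lem:finite-primes}, Theorem~\ref{thm:fixed} would apply
with \(P=n\) for all large \(n\).  Its bound is superlinear.
\end{proof}

\begin{corollary}[Rational weights]\label{cor:rational}
Fix \(W\ge2\) and \(A\ge1\).  For large \(n\), every width-\(W\) replay of \(n\) iterates of
\eqref{eq:fixed-map} whose weights are rationals of at most \(n^A\) bits has depth at least
\(n^{1+1/W}\).  On the other hand, there is an absolute constant \(W_0\) such that, for \(W>W_0\),
depth \(O_W(n^{1+2/(W-W_0)})\) is attained on \(K\) with weights from a fixed finite set of
rationals.
\end{corollary}

\begin{proof}
We may assume that \(T\le n^2\).  Every inverted prime divides the denominator of a weight, so
Theorem~\ref{thm:fixed} applies with \(P\) polynomial in \(n\).  The second assertion is
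Proposition~\ref{prop:checkpoint} with \(d=2\).
\end{proof}

Thus Theorem~\ref{thm:finite} and Corollary~\ref{cor:rational} give opposite answers within the
same class of networks, namely those with rational weights of \(O(n)\) bits.

\section{Arbitrary real weights and the Takagi recursion}\label{sec:takagi}

We now remove all restrictions on the weights, by allowing the maps to depend on the stage.  Let
\(\theta_1,\ldots,\theta_\ell>0\) be algebraically independent over \(\Q\), with
\(\sum_i\theta_i\le\frac12\).  Almost every choice in this simplex qualifies.  Put
\(H(t):=1-|2t-1|\), write \(H^i\) for its iterates, and define
\begin{equation}\label{eq:takagi}
g(t):=t+\sum_{i=1}^\ell2^{-i}\theta_iH^i(t),\qquad t\in[0,1].
\end{equation}
The function \(g(t)-t\) is a stage-dependent affine refinement iterate in the sense of
\cite{memory}.  The rule is \(V\gamma(t)=\frac12\gamma(2t)+\frac12\gamma(2t-1)\), the initial
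function is zero, and the forcing at stage \(r\) is \(\frac12\theta_{\ell-r}H_+\).

On \([0,1]\) we have \(H^i(t)=2\dist(2^{i-1}t,\Z)\), so the sign of its slope records the \(i\)-th
binary digit of \(t\).  The slopes of \(g\) on the dyadic intervals of length \(2^{-\ell}\) are
therefore
\[
a_\eps:=1+\eps\cdot\theta\in[\tfrac12,\tfrac32],\qquad\eps\in\{-1,1\}^\ell,
\]
each occurring once.  In particular, \(g\) is an increasing homeomorphism of \([0,1]\).

\subsection{The cost of many reciprocals}

We use the dimension argument of Shoup and Smolensky \cite{ss}.  The linear independence that it
needs is a simple case of the theory of reciprocals of linear forms \cite{terao}, and we prove it
directly.

\begin{lemma}[Reciprocals need many parameters]\label{lem:reciprocals}
Let \(\ell\ge8\), and let \(E'\subset\{-1,1\}^\ell\) satisfy \(|E'|\ge2^{\ell/2}\).  Suppose that
there are real numbers \(w_1,\ldots,w_S\) such that each \(1/a_\eps\), \(\eps\in E'\), is the value
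at \((w_1,\ldots,w_S)\) of a rational polynomial of degree at most one in each variable.  Then
\(S\ge c\,\ell^2/\log\ell\), where \(c>0\) is absolute.
\end{lemma}

\begin{proof}
Set \(k:=\lfloor\ell/4\rfloor\).  All products of \(k\) of the numbers \(1/a_\eps\) lie in a
\(\Q\)-vector space of dimension at most \((k+1)^S\).  We show that at least \((2^k-1)^k\) of these
products are linearly independent, which implies the claim.

A linear subspace of dimension at most \(k\) projects injectively to some \(k\) coordinates, and
so contains at most \(2^k\) sign vectors.  Hence \(E'\) contains at least \((2^{2k}-2^k)^k\)
linearly independent ordered \(k\)-tuples \(\sigma\).  Each determines an affine subspace of
codimension \(k\) and a rational function,
\[
Z_\sigma:=\{\xi\in\R^\ell:1+\eps\cdot\xi=0\text{ for all }\eps\in\sigma\},
\qquad
r_\sigma(\xi):=\prod_{\eps\in\sigma}\frac1{1+\eps\cdot\xi}.
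\]
Tuples with the same \(Z_\sigma\) have the same linear span, so there are at most \(2^{k^2}\) of
them.  We can thus choose \((2^k-1)^k\) tuples whose subspaces are distinct.

Fix a chosen tuple \(\sigma\).  Take \(z\in Z_\sigma\) outside the other chosen subspaces, and a
direction \(\eta\) with \(\eps\cdot\eta\ne0\) for all sign vectors \(\eps\).  On the line
\(z+t\eta\), the function \(r_\sigma\) has a pole of order \(k\) at \(t=0\), while every other
chosen function has pole order less than \(k\).  So the chosen functions are linearly independent.
By the algebraic independence of the \(\theta_i\), their values at \(\theta\) are linearly
independent over \(\Q\).
\end{proof}

\subsection{The Takagi recursion with feedback}

Set \(c_0:=1\) and \(c_i:=2^{-i}\theta_i\).  Consider the following \(2\ell+5\) planar maps, in
order:
\begin{equation}\label{eq:takagi-block}
\begin{aligned}
(y,u)&\mapsto(H(y),\,u+c_iy), && i=0,\ldots,\ell,\\
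(y,u)&\mapsto(y,\,H(u)), && \ell+3\text{ times},\\
(y,u)&\mapsto(u,\,0), && \text{once}.
\end{aligned}
\end{equation}
The first line is the forward accumulator for Takagi sums from \cite[\S7.3.1]{approx}, also
discussed in \cite{memory}.  All these maps have bounded complexity, and all but the last are
finite-to-one.  Their composition sends \((t,0)\in I\) to \((H^{\ell+3}(g(t)),0)\in I\).

\begin{theorem}[Replay with arbitrary real weights]\label{thm:takagi}
Repeat \eqref{eq:takagi-block} \(\ell\) times, obtaining \(n=\ell(2\ell+5)\) maps.  Let \(T_W\) be
the least depth of a width-\(W\) network that replays them on \(I\).  For each \(W\ge2\) and all
\(\ell\ge\ell_0(W)\), we have
\[
T_W\ge c_W\,n\Bigl(\frac{\sqrt n}{\log n}\Bigr)^{1/W}.
\]
There is also an absolute constant \(W_0\) such that \(T_W\le C_W\,n^{1+1/(2(W-W_0))}\) for
\(W>W_0\).
\end{theorem}

\begin{proof}
The piece of \(g\) with slope \(a_\eps\) has an image of length at least \(2^{-\ell-1}\).  This
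image contains a dyadic interval of length \(2^{-\ell-2}\), whose left half is mapped by
\(H^{\ell+3}\) onto \([0,1]\) with slope \(2^{\ell+3}\).  Hence \eqref{eq:takagi-block} is a block
with slopes \(\mu_\eps=2^{\ell+3}a_\eps\), indexed by \(E=\{-1,1\}^\ell\).

We apply Lemma~\ref{lem:division} with \(N=b=\ell\).  If \(\ell\ge4q^{W-1}\), then
\eqref{eq:division} expresses at least \(2^{\ell/2}\) of the numbers \(1/a_\eps\) as multilinear
rational polynomials in the entries of \(L\), \(v\), and \(A_{\nu+1},\ldots,A_{\nu'}\).  The number
of these entries is at most
\[
W^2\cdot\frac{\ell q^W}W+2W\le2W\ell q^W .
\]
Lemma~\ref{lem:reciprocals} then gives \(q^W\ge c\,\ell/(2W\log\ell)\).  If instead
\(\ell<4q^{W-1}\), then \(q^W>\ell/4\).  In either case \(q\ge c_W'(\ell/\log\ell)^{1/W}\), and the
lower bound follows from \eqref{eq:depth-from-q}.

For the upper bound, apply the schedule of Proposition~\ref{prop:checkpoint} to the \(\ell\)
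blocks, treating each as one step of depth \(O(\ell)\).  A stored state lies in \(I\) and occupies
one neuron.  When the schedule produces the initial state of a block, replay the first \(2\ell+4\)
maps of that block by Theorem~\ref{thm:finite}, with \(K=\R^2\).  This takes bounded width and
depth \(O(\ell)\) per block.  The whole network has width \(k+W_0\) and depth
\(O_k(\ell^{2+1/k})\).  Take \(k=W-W_0\).
\end{proof}

Lemma~\ref{lem:reciprocals} also gives a lower bound for a single function of one variable.

\begin{corollary}[A refinement iterate with an expensive inverse]\label{cor:inverse}
The homeomorphism \(g\) in \eqref{eq:takagi} has an exact realization of fixed width and depth
\(O(\ell)\).  For \(\ell\ge8\), every feedforward ReLU network that realizes \(g^{-1}\) on
\([0,1]\) has at least \(c\,\ell^2/\log\ell\) nonzero weights, for any depth and even with skip
connections.
\end{corollary}

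\begin{proof}
The first line of \eqref{eq:takagi-block} realizes \(g\).  At all but finitely many inputs, the
derivative of a network is the sum, over active paths, of the products of the weights along the
path.  This is a multilinear polynomial in the nonzero weights.  Every \(1/a_\eps\) is a slope of
\(g^{-1}\), so Lemma~\ref{lem:reciprocals} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Exact backward replay at fixed width and linear depth is available for all finite-to-one CPwL
dynamics and for all CPwL dynamics on an interval.  It does not need the separation of preimages on
which the residual memory controller is built, because the errors of the candidate predecessors
occupy only \(d+1\) scales.

Neither hypothesis can simply be omitted.  In the plane, a collapse can turn a long itinerary into
a single slope, which the replay must either divide out or avoid by recomputation.  For one fixed
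map, this rules out every finite-dimensional controller.  For the Takagi recursion with feedback,
it forces the depth exponent of checkpointing, up to a bounded change in the width, whatever real
weights are used.

Our replay lower bounds concern networks that produce the reversed orbit.  They do not exclude a
different linear-depth realization of the final value of a Horner recursion over a collapsing map.
We also do not know whether the condition on inverted primes can be removed from
Theorem~\ref{thm:fixed}, or whether every finite-to-one map has a controller independent of the
horizon.

\end{document}
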